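\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{Global controllability of polynomial control systems\\ and the flow at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a polynomial control system $\dot x=f(x)+Bu$ of degree $d$, two growth rates are read off from the attractors and repellers of the flow on the equator of the Poincar\'e sphere. Suppose that this flow has a hyperbolic chain recurrent set and that the rates are nonzero. Then the system is globally controllable with some bounded control range if and only if it is controllable without restrictions and both rates are negative. For an arbitrary flow on the equator, under a generic Kalman condition, the same criterion with nonpositive rates characterizes controllability with controls of size $o(\|x\|^{d})$.
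\end{abstract}

\noindent\textit{AMS 2020 subject classification}: 93B05, 93C10, 37D20, 37B20

\section{Introduction}\label{Section1}

This paper concerns polynomial control systems
\begin{equation}
\dot x(t)=f(x(t))+Bu(t),\qquad x(t)\in\R^{n},\ u(t)\in\R^{m},\label{sys}
\end{equation}
where $n\geq2$, $0\neq B\in\R^{n\times m}$, and $f$ is a polynomial vector field of degree $d\geq1$. Its homogeneous part of degree $d$ is denoted by $F$. The system is \emph{controllable} if every point can be steered to every other point in finite time by a control in $L^{\infty}$. It is \emph{controllable under the restriction} $\|u\|\leq w(x)$ if this can be done with $\|u(t)\|\leq w(x(t))$ almost everywhere, and \emph{boundedly controllable} if $w$ can be taken constant.

A linear system $\dot x=Ax+Bu$ is boundedly controllable if and only if it is controllable and all eigenvalues of $A$ are imaginary; cf.\ Lee and Markus \cite{LeeM} and Brammer \cite{Bram}. We ask what replaces the eigenvalue condition when $d\geq2$. Solutions may then blow up in finite time, and far from the origin a bounded control is smaller than the drift by a factor of order $\|x\|^{-d}$.

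The answer is found on the equator $\Sp$ of the Poincar\'e sphere, which is the sphere of directions in $\R^n$. The field $F$ induces a flow on $\Sp$. Each invariant measure of this flow has a radial exponent, the mean of $\langle F(s),s\rangle$, whose sign tells whether the solutions in these directions move outward or inward. Take the \emph{least} radial exponent on each attractor, and let $\kappa^{+}$ be the supremum of these numbers. Let $\kappa^{-}$ be the same quantity for $-F$. For a linear system, $\kappa^{+}$ and $-\kappa^{-}$ are the largest and the smallest real part of an eigenvalue. Thus the classical condition reads $\kappa^{\pm}\leq0$, and it can only hold with equality. In higher degree both numbers can be negative.

Our starting point is the paper of Colonius and Santana \cite{ColS}. They use the smooth structure of the Poincar\'e sphere to obtain Lyapunov exponents and invariant manifolds at infinity for linear control systems, and they suggest applying such techniques to polynomial systems. For linear and affine systems, see also Colonius, Santana, and Viscovini \cite{ColSV} and Colonius, Santana, and Setti \cite{ColSS}. Controllability of systems of odd degree without control restrictions was treated by Jurdjevic and Kupka \cite{JurK}. For bounded controls, the standard sufficient condition asks for a Poisson stable drift; cf.\ Bonnard \cite{Bonn} and Jurdjevic \cite{Jur}.

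Several ideas used below come from other contexts. Radial exponents of bilinear and homogeneous systems, and the realization of chains by small controls, are developed in Colonius and Kliemann \cite{ColK} and Gr\"une \cite{Gru}. Invariant sets on the sphere are related to blow-up in Matsue \cite{Mat} and Drivas and Mailybaev \cite{DriM}. Return from infinity along saddles on the equator underlies the stabilization of planar flows by noise in Herzog and Mattingly \cite{HerM}. Steering by means of sensitive dependence goes back to Shinbrot, Ott, Grebogi, and Yorke \cite{SOGY}.

The main result is Theorem \ref{Theorem_main}. If the flow on $\Sp$ has a hyperbolic chain recurrent set and $\kappa^{\pm}\neq0$, then bounded controllability is equivalent to controllability together with $\kappa^{\pm}<0$. The hypotheses allow chaotic dynamics at infinity, and they hold for an open and dense set of planar systems. In particular, for every $n\geq2$ and every odd $d\geq3$ there is a nonvoid open set of boundedly controllable systems with a scalar input. No bounded continuous feedback stabilizes these systems. Both facts are contrary to the linear theory. Theorem \ref{Theorem_general} makes no assumption on the dynamics at infinity. Under a generic Kalman condition, a controllable system remains controllable with controls of size $o(\|x\|^d)$ if and only if $\kappa^{\pm}\leq0$. Finally, for structurally stable flows on $\Sp$ and under a nondegeneracy condition, Theorem \ref{Theorem_boundary} determines the directions in which the set of complete controllability extends to infinity when the control range is large.

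We do not characterize bounded controllability when hyperbolicity fails or when $\max(\kappa^{+},\kappa^{-})=0$. Examples \ref{Example_nonhyp} and \ref{Example_critical} show that $\kappa^{\pm}$ do not decide it in these cases.

The paper is organized as follows. Section \ref{Section2} introduces the growth rates and collects known facts. Section \ref{Section3} gives two obstructions caused by positive radial exponents. Section \ref{Section4} treats the Kalman condition at infinity and controls of size $o(\|x\|^d)$. Section \ref{Section5} uses invariant manifolds to prove the results on bounded controls, and Section \ref{Section6} contains examples.

\textbf{Notation.} $\Sp$ is the Euclidean unit sphere of $\R^n$, and $b_1,\dots,b_m$ are the columns of $B$. For vector fields, $\ad_XY=DY\,X-DX\,Y$. Invariant measures are probability measures. A closed orbit is an equilibrium or a periodic orbit. The constant $C$ may change from line to line.

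\section{Preliminaries}\label{Section2}

We first define the flow at infinity and its growth rates. Then we state the facts on hyperbolic flows and on unrestricted controllability that will be needed.

\subsection{The flow at infinity and its radial spectrum}

Write $x=e^{h}s$ with $h\in\R$ and $s\in\Sp$, and introduce the time $\tau$ by $d\tau=\|x\|^{d-1}dt$. A prime denotes $d/d\tau$. With
\[
q(s):=\langle F(s),s\rangle,\qquad g(s):=F(s)-q(s)s,
\]
system (\ref{sys}) takes, for $\|x\|\geq1$, the form
\begin{equation}
s'=g(s)+e_1,\qquad h'=q(s)+e_2,\qquad \|e_1\|+|e_2|\leq C\left(\frac{1}{\|x\|}+\frac{\|u\|}{\|x\|^{d}}\right).\label{polar}
\end{equation}
The flow $\psi_\tau$ of $g$ on $\Sp$ is the \emph{flow at infinity}. The field $X(x):=\|x\|^{1-d}F(x)$ on $\R^n\setminus\{0\}$ has the flow
\begin{equation}
\Psi_\tau(rs)=r\exp\Big(\int_0^\tau q(\psi_\sigma s)\,d\sigma\Big)\psi_\tau s,\qquad r>0,\ s\in\Sp.\label{Psi}
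\end{equation}
An \emph{attractor} is a nonvoid compact invariant set $\Lambda\subset\Sp$ with an open neighborhood $N$ such that $\omega(\overline N)=\Lambda$. A \emph{repeller} is an attractor of the reversed flow. The whole sphere is both.

\begin{definition}
The \emph{radial exponent} of a $\psi$-invariant measure $\mu$ is $\int q\,d\mu$. For a compact invariant set $\Lambda$, the radial exponents of the invariant measures on $\Lambda$ form a compact interval $\Sigma(\Lambda)$. Put
\[
\kappa^{+}:=\sup\{\min\Sigma(\Lambda)\mid\Lambda\text{ is an attractor}\},\qquad
\kappa^{-}:=\sup\{-\max\Sigma(\Lambda)\mid\Lambda\text{ is a repeller}\}.
\]
\end{definition}

These numbers depend only on $F$. Time reversal interchanges them and preserves all the controllability properties defined in the introduction.

A \emph{$\delta$-chain} with $L\geq1$ steps is a sequence $s_0,\dots,s_L$ in $\Sp$ with $\|\psi_1s_i-s_{i+1}\|<\delta$ for all $i$. The next lemma records two standard arguments.

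\begin{lemma}\label{Lemma_chains}
(i) If $\Lambda$ is compact and invariant and $\min\Sigma(\Lambda)\leq0$, there is $s^*\in\Lambda$ with $\int_0^lq(\psi_\tau s^*)\,d\tau\leq0$ for all $l\in\mathbb{N}$.

(ii) For every $s\in\Sp$ and $\delta\in(0,1)$ there is an attractor, each point of which is reached from $s$ by a $\delta$-chain with at most $C\delta^{1-n}$ steps. Here $C$ depends only on $n$.
\end{lemma}

\begin{proof}
(i) Otherwise compactness gives $L$ and $c>0$ such that for each point of $\Lambda$ the integral is at least $c$ for some $l\leq L$. Concatenating orbit segments, we find $\min\Sigma(\Lambda)\geq c/L$.

(ii) The set $N$ of end points of $\delta/2$-chains from $s$ is open, and $\psi_1(\overline N)\subset N$. Hence $\Lambda:=\bigcap_{l\geq0}\psi_l(\overline N)$ lies in $N$ and is the largest $\psi_1$-invariant subset of $\overline N$. For small $|\tau|$, the set $\psi_\tau(\Lambda)$ is $\psi_1$-invariant and lies in $N$, so it lies in $\Lambda$. Thus $\Lambda$ is invariant under the flow and is an attractor.

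Partition $\Sp$ into at most $C\delta^{1-n}$ cells of diameter less than $\delta/2$. Run through a given $\delta/2$-chain, and at each step jump to the last point of the chain in the cell just entered. This gives a $\delta$-chain with the same end points which enters each cell at most once.
\end{proof}

\subsection{Hyperbolic flows}

In Section \ref{Section5} we use the following hypothesis, which is equivalent to Axiom A without cycles.
\begin{itemize}
\item[(H)] The chain recurrent set of $\psi$ is the disjoint union of finitely many hyperbolic equilibria and a compact hyperbolic set without equilibria.
\end{itemize}
Under (H) the following facts hold; cf.\ Fisher and Hasselblatt \cite{FisH} and Robinson \cite{Rob}. We write $W^{uu}(p)$ for the strong unstable manifold of a point $p$, and $W^s(\gamma)$, $W^u(\gamma)$ for the stable and unstable manifolds of an orbit $\gamma$.
\begin{itemize}
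\item[(F1)] There are finitely many chain components $\Lambda_1,\dots,\Lambda_\ell$, the basic sets. Each is the maximal invariant set in a neighborhood. Every attractor contains a basic set which is an attractor. Hypothesis (H), the basic sets, and their closed orbits persist under $C^1$-small perturbations.
\item[(F2)] If $\Lambda_i$ contains a neighborhood of $p$ in $W^{uu}(p)$ for some $p\in\Lambda_i$, then $\Lambda_i$ is an attractor (Bowen and Ruelle \cite[Section 5]{BowR}).
\item[(F3)] If $\gamma\subset\Lambda_i$ is a closed orbit and $p\in\Lambda_i$, then $W^s(\gamma)$ intersects every neighborhood of $p$ in $W^{uu}(p)$ transversally. This follows from the density of $W^s(\gamma)\cap\Lambda_i$ in $\Lambda_i$ and the local product structure.
\item[(F4)] The measures on closed orbits are dense among the invariant measures on $\Lambda_i$ (Sigmund \cite{Sig}).
\end{itemize}
By (F1) and (F4), \emph{$\kappa^+<0$ means that every attracting basic set contains a closed orbit with negative radial exponent, and $\kappa^-<0$ means that every repelling basic set contains one with positive radial exponent.}

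Strong transversality means that the stable and unstable manifolds of all orbits in the basic sets intersect transversally. Together with (H), it is the usual condition for structural stability. In this case the inclination lemma also gives the following.
\begin{itemize}
\item[(F5)] Suppose that $s$ is chain reachable from $\Lambda_i$ and $\Lambda_j$ is chain reachable from $s$. Then $s\in\overline{W^u(\gamma)\cap W^s(\gamma')}$ for all closed orbits $\gamma\subset\Lambda_i$ and $\gamma'\subset\Lambda_j$.
\end{itemize}

\subsection{Controllability without restrictions}

The following algebraic condition is due to Jurdjevic and Kupka \cite{JurK}. It is open in $(F,B)$, since Grassmannians are compact.
\begin{itemize}
\item[(A)] No proper subspace $V\subset\R^n$ satisfies $\operatorname{Im}B\subset V$ and $F(V)\subset V$.
\end{itemize}

\begin{lemma}\label{Lemma_compact}
(i) Let (\ref{sys}) be controllable. Then the set reachable from any point with $\|u\|\leq1$ has nonvoid interior. For every $R>0$ there is $\rho>0$ such that any point of norm at most $R$ can be steered to any other such point with $\|u\|\leq\rho$.

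(ii) If $d$ is odd and (A) holds, then (\ref{sys}) is controllable.
\end{lemma}

\begin{proof}
We use the orbit theorem, Krener's theorem, and the Lie saturate; cf.\ \cite[Chapters 2 and 3]{Jur}.

(i) The system is analytic and has a single orbit, so the Lie algebra generated by $f,b_1,\dots,b_m$ has rank $n$ everywhere. Krener's theorem gives the first claim. It also gives a nonvoid open set $O$ of points which can be steered to $0$ with $\|u\|\leq1$. Each point is steered into $O$ by some control in $L^\infty$, and the same control works for all nearby points. A finite cover of the ball yields one bound for steering its points to $0$. Now apply the same argument in reversed time.

(ii) We recall the argument of \cite{JurK}. For a constant field $c$ one has $\ad_c^df=d!\,F(c)$. Hence, by (A), the Lie algebra contains all constant fields. The vectors $c$ for which both $\pm c$ belong to the Lie saturate form a subspace $V\supset\operatorname{Im}B$. For $c\in V$ and $r>0$, the fields $r^{-d}f(x\pm rc)$ belong to the saturate. They tend to $\pm F(c)$ for $r\to\infty$, because $d$ is odd. Thus $F(V)\subset V$, so $V=\R^n$, and controllability follows.
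\end{proof}

\section{Escape to infinity}\label{Section3}

This section shows that $\kappa^+>0$ defeats all small controls, whereas a single positive radial exponent defeats all small continuous feedbacks. No hyperbolicity is assumed.

\begin{theorem}\label{Theorem_escape}
Let $\kappa^+>0$. Then there is $\varepsilon>0$ with the following property. For every $\rho>0$ there is a nonvoid open set of initial states from which every solution of (\ref{sys}) with $\|u\|\leq\rho+\varepsilon\|x\|^d$ stays outside the unit ball and tends to infinity. For $d\geq2$ it does so in finite time.
\end{theorem}

\begin{proof}
Take an attractor $\Lambda=\omega(\overline N)$ with $\min\Sigma(\Lambda)>0$. For $T$ large,
\[
\psi_T(\overline N)\subset N\quad\text{and}\quad\int_0^Tq(\psi_\tau s)\,d\tau\geq2\ \text{ for all }s\in\overline N.
\]
Indeed, if the inequality failed for a sequence $T\to\infty$, the corresponding empirical measures would accumulate at an invariant measure on $\Lambda$ with nonpositive radial exponent.

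By Gronwall's inequality there are $\delta,C_1>0$ such that every solution of (\ref{polar}) with $s(0)\in N$ and $\|e_1\|+|e_2|\leq\delta$ satisfies
\[
s(T)\in N,\qquad h(T)\geq h(0)+1,\qquad h(\tau)>h(0)-C_1\ \text{ on }[0,T].
\]
Choose first $\varepsilon$ and then $R>1$ so that the restriction on $u$ implies $\|e_1\|+|e_2|\leq\delta$ for $\|x\|\geq R$. If $s(0)\in N$ and $h(0)>\log R+C_1$, induction shows that $\|x\|>R$ forever and that $h(\tau)\geq\tau/T-C$. For $d\geq2$, the elapsed time $\int_0^\infty e^{(1-d)h}d\tau$ is finite.
\end{proof}

The proof of the next theorem is Lyapunov's first method, applied along an escaping orbit of $F$.

\begin{theorem}\label{Theorem_feedback}
Suppose that $\max\Sigma(\Sp)>0$. Let $\phi:[0,\infty)\times\R^n\to\R^m$ be continuous with $\|\phi(t,x)\|\leq\rho(1+\|x\|^{d-\eta})$ for some $\rho>0$ and $\eta\in(0,1]$. Then $\dot x=f(x)+B\phi(t,x)$ has a solution which starts at $t=0$ and tends to infinity, in finite time if $d\geq2$.
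\end{theorem}

\begin{proof}
In the time $\tau$ the equation is $x'=X(x)+P(t,x)$, where $\|P(t,x)\|\leq C\|x\|^{1-\eta}$ for $\|x\|\geq1$. Take an ergodic measure with radial exponent $\lambda>0$. Since $DX$ is homogeneous of degree zero, the variational equation of $X$ is a linear cocycle over $\psi$. By the theorems of Birkhoff and Oseledets (cf.\ \cite{BarP}) there is $s\in\Sp$ with the following properties. The orbit $x_0(\tau):=\Psi_\tau s$ satisfies $\|x_0(\tau)\|=e^{(\lambda+o(1))\tau}$. The equation $v'=DX(x_0(\tau))v$ has a basis of solutions $v_i(\tau)$, with dual basis $v_i^*(\tau)$, such that
\[
\|v_i(\tau)\|=e^{(\chi_i+o(1))\tau},\qquad\|v_i^*(\tau)\|=e^{(-\chi_i+o(1))\tau}.
\]
Choose $\alpha\in((1-\eta)\lambda,\lambda)$ different from all $\chi_i$. Then choose $\beta<\alpha$ such that $\beta>\max\{2\alpha-\lambda,(1-\eta)\lambda\}$ and $[\beta,\alpha]$ contains no $\chi_i$.

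For $\tau_0$ large, let $\mathcal X$ be the set of continuous $\xi:[\tau_0,\infty)\to\R^n$ with $\|\xi(\tau)\|\leq e^{\alpha\tau}$. For $\xi\in\mathcal X$ put $t_\xi(\tau):=\int_{\tau_0}^\tau\|x_0+\xi\|^{1-d}d\sigma$ and
\[
N_\xi:=X(x_0+\xi)-X(x_0)-DX(x_0)\xi+P(t_\xi,x_0+\xi).
\]
Since $\|D^2X(x)\|\leq C/\|x\|$, we have
$\|N_\xi(\tau)\|\leq C\|\xi\|^2/\|x_0\|+C\|x_0\|^{1-\eta}\leq e^{\beta\tau}$. Define
\[
(\mathcal T\xi)(\tau):=\sum_{\chi_i<\beta}v_i(\tau)\int_{\tau_0}^\tau v_i^*N_\xi\,d\sigma-\sum_{\chi_i>\alpha}v_i(\tau)\int_\tau^\infty v_i^*N_\xi\,d\sigma.
\]
Then $\|(\mathcal T\xi)(\tau)\|\leq Ce^{(\alpha+\beta)\tau/2}$ with $C$ independent of $\tau_0$. Hence $\mathcal T(\mathcal X)\subset\mathcal X$ for $\tau_0$ large. In the topology of locally uniform convergence, $\mathcal T$ is continuous by dominated convergence, and its image is relatively compact by the Arzel\`a--Ascoli theorem. The Schauder--Tychonoff theorem gives a fixed point $\xi$. Now $x_0+\xi$, parametrized by $t=t_\xi(\tau)$, is the desired solution, and $t_\xi(\infty)<\infty$ if $d\geq2$.
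\end{proof}

\section{A Kalman condition at infinity}\label{Section4}

In this section we prove a converse of Theorem \ref{Theorem_escape} for arbitrary flows at infinity. It rests on a rank condition at the complex equilibria at infinity. Call $v\in\C^n\setminus\{0\}$ an \emph{eigenvector} of $F$ if $F(v)\in\C v$.
\begin{itemize}
\item[(K)] For every eigenvector $v$ of $F$, \ $\operatorname{rank}[B\ \ DF(v)B\ \cdots\ DF(v)^{n-1}B]=n$.
\end{itemize}
For $d=1$ this is the Kalman rank condition. We show that (K) propagates from the eigenvectors to all directions. The lemma which achieves this is a form of Bott's vanishing theorem \cite{Bott}; see Coutinho and Pereira \cite{CouP} for related results.

\begin{lemma}\label{Lemma_Bott}
Every algebraic cone $Z\subset\C^n$ which contains a nonzero point and is invariant under the local flow of $F$ contains an eigenvector of $F$.
\end{lemma}

\begin{proof}
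Let $Y\subset\C\mathbb{P}^{n-1}$ be an irreducible component of the projectivization of $Z$, and let $j=\dim Y$. Suppose that $Z$ contains no eigenvector. Then $F$ projects to a nonzero tangent vector of $Y$ at each regular point. In particular, $j\geq1$.

For $x$ near the cone over $Y$, let $a(x)\neq0$ be the Hermitian projection of $x$ onto $F(x)^\perp$. Consider the $(1,0)$-forms
\[
\theta_0:=\frac{\sum_i\bar x_i\,dx_i}{\|x\|^2},\qquad\theta_1:=\frac{\sum_i\overline{a_i(x)}\,dx_i}{\|a(x)\|^2}.
\]
Both are invariant under complex scalings and take the value $1$ on the Euler field $x$. Hence $\theta_1-\theta_0$ descends to a smooth $(1,0)$-form $\vartheta$ near $Y$. The form $\bar\partial\theta_0$ descends to a nonzero multiple $\Omega$ of the Fubini--Study form, so $\bar\partial\theta_1$ descends to $\Omega+\bar\partial\vartheta$.

Since $F$ is holomorphic and $\theta_1(F)=0$, the contraction of $\bar\partial\theta_1$ with $F$ vanishes. Therefore the form $(\Omega+\bar\partial\vartheta)^j$, which has top degree on $Y$, vanishes on the regular part of $Y$. On the other hand, $(\Omega+\bar\partial\vartheta)^j-\Omega^j=\bar\partial\zeta$ for a smooth form $\zeta$ of type $(j,j-1)$, and $\bar\partial\zeta=d\zeta$ on $Y$. Stokes' theorem for analytic varieties \cite[Chapter 0]{GriH} gives $\int_Y\Omega^j=0$. This is impossible, since $Y$ has positive volume.
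\end{proof}

\begin{proposition}\label{Proposition_K}
(i) Condition (K) implies (A) and
\begin{equation}
\operatorname{span}\{\ad_F^lb_i(x)\mid l\geq0,\ 1\leq i\leq m\}=\R^n\quad\text{for all }x\in\R^n\setminus\{0\}.\label{rank}
\end{equation}
(ii) For given $n$, $d$, and $B\neq0$, condition (K) holds for all $F$ outside a proper algebraic subset.
\end{proposition}

\begin{proof}
(i) Let $Z$ be the set of $x\in\C^n$ where the vectors in (\ref{rank}) do not span $\C^n$. These vectors are homogeneous polynomials in $x$, so $Z$ is an algebraic cone. The pullback of $\ad_F^lb_i$ by the local flow of $F$ is $\sum_j(t^j/j!)\ad_F^{l+j}b_i$, so $Z$ is invariant.

If $F(v)=\lambda v$ and $Y$ is a homogeneous field of degree $e$, Euler's identity gives
\[
\ad_FY(v)=(e\lambda I-DF(v))Y(v).
\]
Thus at an eigenvector the span in question is the image of the Kalman matrix in (K). So $Z$ contains no eigenvector, and Lemma \ref{Lemma_Bott} yields (\ref{rank}). If $V\supset\operatorname{Im}B$ and $F(V)\subset V$, then all $\ad_F^lb_i(x)$ lie in $V$ for $x\in V$. Hence $V=\R^n$.

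(ii) Let $\mathcal F$ be the space of complex homogeneous fields of degree $d$. The pairs $(F,[v])$ with $F(v)\in\C v$ form a vector bundle over $\C\mathbb{P}^{n-1}$. It is an irreducible variety of dimension $\dim\mathcal F$. Every matrix $M$ with $Mv\in\C v$ occurs as $DF(v)$ for such a pair. Indeed, in coordinates with $v=e_1$ take
\[
F(x)=x_1^{d-1}M(x_1/d,x_2,\dots,x_n)^\top.
\]
Since some pair $(M,B)$ is controllable, the rank condition fails only on a proper subvariety. Its projection to $\mathcal F$ is algebraic and has smaller dimension than $\mathcal F$. Hence the projection does not contain all real fields.
\end{proof}

\begin{lemma}\label{Lemma_step}
Assume (K). There are $\delta_0,C_0>0$ with the following property. Let $\|x\|^{-1}\leq\delta\leq\delta_0$ and $\|z-\Psi_1x\|\leq\delta\|\Psi_1x\|$. Then (\ref{sys}) can be steered from $x$ to $z$ with
\[
\|u(t)\|\leq C_0\delta\|x\|^d,\qquad C_0^{-1}\|x\|\leq\|x(t)\|\leq C_0\|x\|.
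\]
\end{lemma}

\begin{proof}
Write $x=rs$ with $s\in\Sp$. Dividing the state by $r$ and the control by $r^d$, and multiplying time by $r^{d-1}$, we obtain
\[
\dot\xi=r^{-d}f(r\xi)+Bv,\qquad\xi(0)=s.
\]
The drift is a polynomial in $1/r$ which equals $F$ for $1/r=0$. For $1/r=0$ and $v=0$, the solution reaches $\Psi_1s$ at a time $T(s)>0$ depending smoothly on $s$. The linearization along this solution is controllable on $[0,T(s)]$. Indeed, let $p(t)$ be an adjoint solution with $p(t)B\equiv0$. Differentiation shows that $p(0)$ annihilates all $\ad_F^lb_i(s)$, so $p=0$ by (\ref{rank}).

Thus the end point map is a submersion in $v$. For initial points near a given $s$, the implicit function theorem yields a control $v$ which reaches $z/r$ and satisfies $\|v\|_\infty\leq C(\delta+1/r)$. Its trajectory stays near the reference orbit. A finite cover of $\Sp$ makes the constants uniform.
\end{proof}

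\begin{theorem}\label{Theorem_general}
Assume (K). Then the following are equivalent for system (\ref{sys}).

(i) For every $\varepsilon>0$ there is $\rho>0$ such that the system is controllable under the restriction $\|u\|\leq\rho+\varepsilon\|x\|^d$.

(ii) There is $\rho>0$ such that the system is controllable under the restriction
\begin{equation}
\|u\|\leq\rho\,\frac{1+\|x\|^d}{(\log(2+\|x\|))^{1/n}}.\label{log}
\end{equation}

(iii) The system is controllable, $\kappa^+\leq0$, and $\kappa^-\leq0$.

For odd $d$, controllability in (iii) holds automatically.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Theorem \ref{Theorem_escape} and time reversal show that (i) implies (iii). The last assertion follows from Proposition \ref{Proposition_K}(i) and Lemma \ref{Lemma_compact}(ii).

Assume (iii). Let $x=e^{h}s$ with $h$ large, and put $\delta:=h^{-1/n}$. We steer $x$ to a point of norm at most $e^{h-1}$. Since $\kappa^+\leq0$, Lemma \ref{Lemma_chains} gives a $\delta$-chain $s=s_0,\dots,s_L=s^*$ such that
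\[
L\leq Ch^{1-1/n},\qquad\int_0^lq(\psi_\tau s^*)\,d\tau\leq0\ \text{ for all }l\in\mathbb{N}.
\]
Define $x_0:=x$ and
\[
x_{i+1}:=\|\Psi_1x_i\|\,s_{i+1}\ \text{ for }i<L,\qquad x_{i+1}:=(1-\delta)\Psi_1x_i\ \text{ for }i\geq L.
\]
By (\ref{Psi}), each step changes $\log\|x_i\|$ by a bounded amount. Hence $\log\|x_i\|\leq h+CL\leq2h$ for $i\leq L$. Moreover, $\log\|x_{L+l}\|\leq\log\|x_L\|-l\delta$. So there is a first index with $\log\|x_i\|\leq h-1$, and up to this index $h/2\leq\log\|x_i\|\leq2h$.

For $h$ larger than a fixed constant, Lemma \ref{Lemma_step} joins each of these points to the next one. Along the resulting trajectory,
\[
\|u(t)\|\leq Ch^{-1/n}\|x(t)\|^d\leq C\,\frac{\|x(t)\|^d}{(\log\|x(t)\|)^{1/n}},
\]
with $C$ independent of $x$. Finitely many repetitions steer any point into a fixed ball under a restriction of the form (\ref{log}). Since $\kappa^-\leq0$, the same holds in reversed time. Lemma \ref{Lemma_compact}(i) joins the points of the ball by uniformly bounded controls. These also satisfy (\ref{log}) if $\rho$ is large.
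\end{proof}

\section{Invariant manifolds and bounded controls}\label{Section5}

A bounded control is too weak to perform the jumps of the preceding proof, or even to cancel the lower order terms of $f$. In this section we show that under (H) the expansion along unstable manifolds makes the jumps unnecessary.

On the Poincar\'e sphere the coordinate normal to the equator is of order $\|x\|^{-1}$. It may grow faster than the unstable directions of $\psi$, so these need not dominate. We therefore change the smooth structure along the equator. Assume (H), and let $a>0$ be such that $\|D\psi_{-\tau}|_{E^u}\|\leq Ce^{-a\tau}$, $\tau\geq0$, on all basic sets. Fix an integer $k\geq2$ with $k>\max|q|/a$, and put
\[
y:=\|x\|^{-1/k}.
\]
The uncontrolled equation (\ref{polar}) becomes
\begin{equation}
s'=g(s)+y^kg_1(s,y),\qquad y'=-\frac yk\left(q(s)+y^kq_1(s,y)\right),\label{collar}
\end{equation}
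with polynomial $g_1$ and $q_1$. It defines a smooth local flow $\Phi_\tau$ on $\Sp\times\R$. We identify $\Sp$ with the invariant set $\Sp\times\{0\}$.

Over a basic set there is the invariant splitting $E^u\oplus E'$, where $E':=E^s\oplus\R g\oplus\R\partial_y$ and
\[
\|D\Phi_\tau|_{E'}\|\leq Ce^{\tau\max|q|/k},\qquad\tau\geq0.
\]
By the choice of $k$, the bundle $E^u$ dominates $E'$.

\begin{lemma}\label{Lemma_W}
Assume (H), and let $\gamma$ be a closed orbit of $\psi$ with negative radial exponent. Then there are $y_0>0$ and a $C^1$ submanifold $W\supset\gamma$ of $\Sp\times\R$ with the following properties. It is transversal to $\Sp$, and $W\cap\Sp$ is a neighborhood of $\gamma$ in $W^s(\gamma)$. Every solution of (\ref{collar}) starting in $W\cap\{y>0\}$ reaches the set $\{y\geq y_0\}$.
\end{lemma}

\begin{proof}
Let $\gamma$ be periodic, and consider a Poincar\'e map of $\Phi$. For an equilibrium use the time-one map instead. The multiplier in the direction $\partial_y$ is greater than $1$, and it is smaller than the moduli of the unstable multipliers of $\psi$. Because of this gap there is a locally invariant $C^1$ pseudo-stable manifold $W'$ tangent to $E'$ along $\gamma$; cf.\ Hirsch, Pugh, and Shub \cite[Section 5]{HPS}. Near $\gamma$ it is transversal to $\Sp$ and meets $\Sp$ in the local stable manifold of $\gamma$.

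The restriction of the map to $W'$ has a hyperbolic fixed point. Its stable manifold is given by $y=0$, and its unstable manifold is a curve tangent to $\partial_y$. Fix a compact fundamental domain of this curve, on which $|y|\geq2y_0>0$. Every point of $W'$ with $y>0$ which is close enough to $\gamma$ has an orbit passing within distance $y_0$ of this domain. Since $\Phi$ preserves the sign of $y$, a small neighborhood $W$ of $\gamma$ in $W'$ has the required properties.
\end{proof}

\begin{theorem}\label{Theorem_return}
Assume (H) and $\kappa^+<0$. Then there is $R>0$ such that, for an open and dense set of initial states in $\R^n$, the solution of $\dot x=f(x)$ enters the ball $\{\|x\|<R\}$.
\end{theorem}

\begin{proof}
Openness is clear. Suppose that density fails for every $R$. Then for every $j\in\mathbb{N}$ there is a nonvoid open set $V_j$ whose forward orbits under $\Phi$ stay in $\{0<y\leq1/j\}$. These orbits exist for all $\tau\geq0$.

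Choose small open neighborhoods $N_i\subset\Sp$ of the basic sets such that $\Lambda_i$ is the maximal invariant set in $\overline{N_i}$. By domination we may also assume the following, for some $y_1,T>0$. On $\overline{N_i}\times[-y_1,y_1]$ there is a continuous field of narrow cones about an extension of $E^u$. Along orbit segments in this set, $D\Phi_T$ preserves the cones and at least doubles the length of the vectors in them.

\emph{Step 1: Localization at one basic set.} The $\omega$-limit set of a point of $V_j$ is an internally chain transitive subset of $\Sp\times[0,1/j]$. A Hausdorff limit of such sets for $j\to\infty$ is a chain transitive subset of $\Sp$, so it lies in one basic set. Hence, for $j$ large, the orbit of each point of $V_j$ eventually stays in one of the sets $N_i\times[0,1/j]$. Thus $V_j$ is the countable union of the relatively closed sets
\[
\{z\in V_j\mid\Phi_\tau z\in\overline{N_i}\times[0,1/j]\text{ for all }\tau\geq l\},\qquad1\leq i\leq\ell,\ l\in\mathbb{N}.
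\]
By Baire's theorem one of them has nonvoid interior. Replace $V_j$ by the image of this interior under $\Phi_l$, and pass to a subsequence. We obtain one basic set $\Lambda$, with neighborhood $N$, such that
\begin{equation}
\Phi_\tau(V_j)\subset\overline N\times(0,1/j]\quad\text{for all }\tau\geq0.\label{trap}
\end{equation}

\emph{Step 2: A limiting unstable disc.} Take a small smooth disc in $V_j$ of dimension $\dim E^u$ which is tangent to the cones. If $E^u=0$, the disc is a point. By (\ref{trap}), all its images under $\Phi_{lT}$ are tangent to the cones, and lengths in them are at least doubled at each step. Choose $l_j\geq j$ so large that the image under $\Phi_{l_jT}$ contains the intrinsic ball of radius $1$ about the image $p_j$ of the center.

Along a subsequence, $p_j\to p\in\Sp$. By (\ref{trap}) and $l_j\to\infty$, the whole orbit of $p$ lies in $\overline N$, so $p\in\Lambda$. In a chart about $p$, the intrinsic balls contain graphs $\Delta_j\ni p_j$ over a fixed small disc in $E^u(p)$, with a common Lipschitz constant. Along a further subsequence these converge uniformly to a Lipschitz graph $\Delta\subset\Sp$ through $p$. For $z\in\Delta_j$,
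\[
\operatorname{dist}(\Phi_{-lT}z,\Phi_{-lT}p_j)\leq C2^{-l}\operatorname{dist}(z,p_j),\qquad0\leq l\leq l_j.
\]
In the limit this holds for $z\in\Delta$, with $p$ in place of $p_j$, and for all $l\geq0$. Hence $\Delta$ lies in the local strong unstable manifold of $p$. Since both are graphs over $E^u(p)$, the disc $\Delta$ is a neighborhood of $p$ in $W^{uu}(p)$.

As for $p$, the whole orbit of each point of $\Delta$ lies in $\overline N$. Thus $\Delta\subset\Lambda$, and (F2) shows that $\Lambda$ is an attractor.

\emph{Step 3: Return along a closed orbit.} Since $\kappa^+<0$, the attractor $\Lambda$ contains a closed orbit $\gamma$ with negative radial exponent. Take $W$ and $y_0$ from Lemma \ref{Lemma_W}. By (F3) there is $\sigma\geq0$ such that $\Phi_\sigma(\Delta)$ meets $W\cap\Sp$ at an interior point, transversally in $\Sp$. Then $\Phi_\sigma(\Delta)$ and $W$ are transversal in $\Sp\times\R$, and they have complementary dimensions. Such an intersection has local degree $\pm1$, so it persists under uniformly small perturbations of the disc. Therefore $\Phi_\sigma(\Delta_j)$ meets $W$ for all large $j$.

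The intersection point lies on a forward orbit from $V_j$, so it satisfies $y>0$. By Lemma \ref{Lemma_W}, this orbit reaches $\{y\geq y_0\}$. For $1/j<y_0$ this contradicts (\ref{trap}).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{Theorem_main}
Consider the polynomial control system (\ref{sys}).

(i) If it is boundedly controllable, then $\kappa^+\leq0$ and $\kappa^-\leq0$.

(ii) If it is controllable, (H) holds, $\kappa^+<0$, and $\kappa^-<0$, then it is boundedly controllable.

In particular, assume (H) and $\kappa^\pm\neq0$. Then the system is boundedly controllable if and only if it is controllable, every attracting basic set at infinity contains a closed orbit with negative radial exponent, and every repelling basic set contains a closed orbit with positive radial exponent.
\end{theorem}

\begin{proof}
Assertion (i) follows from Theorem \ref{Theorem_escape} and time reversal. For (ii), choose $R$ such that Theorem \ref{Theorem_return} applies to both $f$ and $-f$. By Lemma \ref{Lemma_compact}(i), from any point one can reach a nonvoid open set with $\|u\|\leq1$. This set contains a point whose uncontrolled solution enters the ball of radius $R$. By time reversal, any point can also be reached from this ball with $\|u\|\leq1$. Finally, Lemma \ref{Lemma_compact}(i) joins the points of the ball by uniformly bounded controls.
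\end{proof}

\begin{remark}
Theorem \ref{Theorem_main} remains true if the columns of $B$ are polynomial vector fields of degree less than $d$. For bounded controls the errors in (\ref{polar}) are then still $O(1/\|x\|)$, so the proof of Theorem \ref{Theorem_escape} applies to them. Lemma \ref{Lemma_compact}(i) only uses analyticity, and Theorem \ref{Theorem_return} does not involve $B$.
\end{remark}

In odd degree we obtain an exact criterion for robust controllability, which also covers vanishing rates.

\begin{corollary}\label{Corollary_odd}
Let $d$ be odd, and assume (A) and (H). Then all systems of degree $d$ with coefficients sufficiently close to those of (\ref{sys}) are boundedly controllable if and only if $\kappa^+<0$ and $\kappa^-<0$. In this case the following also hold.

(i) For every bounded continuous feedback $u=\phi(t,x)$, some solution of the closed loop system blows up in finite time.

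(ii) If $f=F$, the system is controllable under $\|u\|\leq\rho$ for every $\rho>0$.
\end{corollary}

\begin{proof}
Conditions (A) and (H) are open. The inequalities $\kappa^\pm<0$ persist as well, since they are witnessed by finitely many closed orbits. Hence sufficiency follows from Lemma \ref{Lemma_compact}(ii) and Theorem \ref{Theorem_main}(ii). Conversely, adding the polynomial field $c\|x\|^{d-1}x$ to $f$ leaves $\psi$ unchanged and replaces $\kappa^\pm$ by $\kappa^\pm\pm c$. So necessity follows from Theorem \ref{Theorem_main}(i).

Now let $\kappa^\pm<0$. Then $d\geq3$, because $\kappa^++\kappa^-\geq0$ for $d=1$. Since $\Sp$ is a repeller, $\max\Sigma(\Sp)\geq-\kappa^->0$, and Theorem \ref{Theorem_feedback} gives (i). For $f=F$ and $r>0$, the substitution $(x,u,t)\mapsto(rx,r^du,r^{1-d}t)$ preserves the system. This gives (ii).
\end{proof}

By contrast, every boundedly controllable linear system is globally stabilized by a bounded continuous feedback; cf.\ Sussmann, Sontag, and Yang \cite{SSY}.

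In the plane the criterion can be read off from the phase portrait. Regard $g$ and $q$ as scalar functions of the polar angle $\theta$. An equilibrium on the equator of the Poincar\'e sphere has the eigenvalues $dg/d\theta$ and $-q$.

\begin{corollary}\label{Corollary_plane}
Let $n=2$. Suppose that $q\,dg/d\theta\neq0$ at every zero of $g$, and that $\int_0^{2\pi}q/g\,d\theta\neq0$ if $g$ has no zero. These conditions hold for an open and dense set of $F$. Then (\ref{sys}) is boundedly controllable if and only if it is controllable, there are equilibria on the equator, and all of them are saddles.
\end{corollary}

\begin{proof}
Hypothesis (H) holds. If $g$ has no zero, then $\kappa^+=-\kappa^-\neq0$, so one rate is positive. Otherwise $\kappa^\pm\neq0$, and $\kappa^\pm<0$ means that $q$ has the sign of $dg/d\theta$ at every zero of $g$. Apply Theorem \ref{Theorem_main}.

The conditions are clearly open. The first one holds if the form $x_1F_2-x_2F_1$ has no multiple factor and $F_1,F_2$ have no common factor, which is generic. If $g$ has no zero, then $d$ is odd, and the second condition is achieved by adding a small multiple of $\|x\|^{d-1}x$.
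\end{proof}

The same invariant manifolds describe what remains when bounded controllability fails. Let $D_\rho$ be the set of points which can be reached from the origin and steered back to it with $\|u\|\leq\rho$. Its boundary at infinity is
\[
\partial_\infty D_\rho:=\{s\in\Sp\mid\text{there are }x_j\in D_\rho\text{ with }\|x_j\|\to\infty\text{ and }x_j/\|x_j\|\to s\}.
\]

\begin{theorem}\label{Theorem_boundary}
Let (\ref{sys}) be controllable. Assume (H) and strong transversality, and suppose that $0$ is not an end point of any $\Sigma(\Lambda_i)$. Then, for all sufficiently large $\rho$,
\[
\partial_\infty D_\rho=\overline{\bigcup\nolimits_{\gamma,\gamma'}W^u(\gamma)\cap W^s(\gamma')},
\]
where $\gamma$ and $\gamma'$ run through the closed orbits of $\psi$ with positive and with negative radial exponent, respectively.
\end{theorem}

\begin{proof}
Let $x_j\in D_\rho$ tend to infinity in the direction $s$. On a trajectory from $0$ to $x_j$, consider the part after the last time at which $\|x\|=\|x_j\|^{1/2}$. On these parts the errors in (\ref{polar}) tend to $0$ uniformly, and the increase of $h$ tends to infinity. Hence their durations in the time $\tau$ tend to infinity. Their empirical measures on $\Sp$ therefore accumulate at an invariant measure $\mu$ with $\int q\,d\mu\geq0$.

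Each point of $\operatorname{supp}\mu$ is chain recurrent and is a limit of directions on these parts. So $s$ is chain reachable from it. Some basic set $\Lambda_i$ with $\mu(\Lambda_i)>0$ satisfies $\max\Sigma(\Lambda_i)\geq0$. By assumption this maximum is positive, and by (F4) the set $\Lambda_i$ contains a closed orbit with positive radial exponent. By time reversal, some basic set containing a closed orbit with negative radial exponent is chain reachable from $s$. Now (F5) gives the inclusion ``$\subset$''.

For the converse, (F5) allows us to use at most one $\gamma$ and one $\gamma'$ from each basic set. Apply Lemma \ref{Lemma_W} to each $\gamma'$ and, in reversed time, to each $\gamma$, with a common $y_0$. Let $\rho$ be so large that $D_\rho$ contains the closed ball of radius $y_0^{-k}$.

Let $s\in W^u(\gamma)\cap W^s(\gamma')$. Transporting the two manifolds from Lemma \ref{Lemma_W} by the flow, we obtain two $C^1$ manifolds through $(s,0)$. Each is transversal to $\Sp$, and their traces on $\Sp$ are transversal to each other at $s$. By the implicit function theorem they have common points $(s_y,y)$ with $s_y\to s$ for $y\downarrow0$. The uncontrolled solution through such a point meets the ball in both time directions. Hence the point belongs to $D_\rho$, and $s\in\partial_\infty D_\rho$. Since $\partial_\infty D_\rho$ is closed, the proof is complete.
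\end{proof}

\section{Examples}\label{Section6}

The first three examples are boundedly controllable with a scalar input. The last two show the role of the hypotheses in Theorem \ref{Theorem_main}.

\begin{example}
Consider
\[
\dot x_1=x_1^2-x_2^2+1,\qquad\dot x_2=2x_1x_2+u.
\]
Without restrictions on $u$, one can prescribe $x_2(\cdot)$ freely. For each $x_1$, the right hand side of the first equation takes both signs as $x_2$ varies. So the system is controllable. Here $g=\sin\theta$ and $q=\cos\theta$, and both equilibria on the equator are saddles. By Corollary \ref{Corollary_plane} the system is boundedly controllable. By Theorem \ref{Theorem_feedback}, no bounded continuous feedback prevents blow-up.
\end{example}

\begin{example}\label{Example_open}
Let $n\geq2$ and let $d\geq3$ be odd. Take $A=\operatorname{diag}(a_1,\dots,a_n)$ with $a_1>\dots>a_n$ and $a_1>0>a_n$. Put $B=(1,\dots,1)^\top$ and
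\[
F(x)=\|x\|^{d-3}\left(\|x\|^2Ax-2\langle Ax,x\rangle x\right).
\]
The flow at infinity is that of $\dot x=Ax$. It is a gradient flow with the hyperbolic equilibria $\pm e_i$, where $\pm e_1$ are the sinks and $\pm e_n$ are the sources. Since $q(s)=-\langle As,s\rangle$, we have $\kappa^+=-a_1<0$ and $\kappa^-=a_n<0$. A subspace invariant under $F$ is invariant under $A$, so (A) holds. By Corollary \ref{Corollary_odd}, all systems with leading part near $F$ and input vector near $B$ are boundedly controllable, whatever their lower order terms.
\end{example}

In the next example it matters that $\kappa^+$ is defined by the least radial exponent on an attractor, and not by the typical one.

\begin{example}
Start from the flow on $\Sp\subset\R^4$ in Example \ref{Example_open}. Near $\pm e_1$, and symmetrically, replace the sink by a saddle and an attracting periodic orbit. Then replace this orbit by the suspension of a Plykin map of the disc; cf.\ \cite{Rob}. The new flow satisfies (H). Its only attracting basic sets are a hyperbolic attractor $\Lambda$, which is not a closed orbit, and $-\Lambda$.

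Approximate the vector field in $C^1$ by an odd polynomial map. Multiplying its terms by powers of $\|x\|^2$, we obtain a homogeneous field $G$ of odd degree. By (F1), its flow at infinity has the same properties, and we keep the notation $\pm\Lambda$. By Proposition \ref{Proposition_K} we may assume that $(G,B)$ satisfies (A).

Let $\mu$ be the SRB measure on $\Lambda$, and let $\gamma\subset\Lambda$ be a periodic orbit. Since $\mu(\gamma)=0$, the Weierstrass theorem gives an even polynomial $\tilde q$ which is negative on $\gamma$, is positive on all repelling basic sets, and satisfies $\int\tilde q\,d\mu>0$. For a suitable integer $l\geq1$ and a homogeneous polynomial $Q$, the field
\[
F(x)=\|x\|^{2l}G(x)+Q(x)x
\]
is homogeneous of odd degree and has $q=\tilde q$. It has the same flow at infinity and the same invariant subspaces as $G$, and $\kappa^\pm<0$.

By Bowen and Ruelle \cite{BowR}, the time average of $q$ equals $\int q\,d\mu>0$ for almost every direction. Hence \emph{Lebesgue almost every solution of $\dot x=F(x)$ blows up in finite time}. Nevertheless, by Corollary \ref{Corollary_odd}, \emph{the system $\dot x=F(x)+Bu$ is controllable on all of $\R^4$ under $|u|\leq\rho$, for every $\rho>0$}.
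\end{example}

\begin{example}\label{Example_nonhyp}
Let $f(x)=(2x_1^2-\|x\|^2)x$ and $B=I$. Then $g=0$, so $\Sp$ is the only attractor and the only repeller, and $\kappa^\pm=-1$. Condition (K) holds, and Theorem \ref{Theorem_general} gives controllability under a restriction (\ref{log}).

Now replace the exponent $1/n$ in (\ref{log}) by any $\alpha>1$. As long as $s$ is near $e_1$ and $h$ is large, (\ref{polar}) gives $h'\geq1/2$ and $\|s'\|\leq Ch^{-\alpha}$. Hence the total variation of $s$ is at most $Ch(0)^{1-\alpha}$. For $s(0)=e_1$ and $h(0)$ large, every solution therefore stays near this direction and blows up. Thus (H) cannot be omitted in Theorem \ref{Theorem_main}(ii). Moreover, the exponent $1/n$ in Theorem \ref{Theorem_general} cannot be raised above $1$.
\end{example}

\begin{example}\label{Example_critical}
Let $n=2$, $B=I$, and $f(x)=\|x\|^2(-x_2,x_1)^\top+cx$. The equator is a periodic orbit and $q=0$. So (H) holds and $\kappa^\pm=0$ for every $c$. For $c=0$ the system is boundedly controllable: one adjusts the radius and then waits for the desired angle. For $c>0$ and $\|u\|\leq\rho$, the radius $r$ satisfies $\dot r\geq cr-\rho$, so the system is not boundedly controllable. Thus, when the rates vanish, bounded controllability of a controllable system is not determined by $F$ and $B$.
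\end{example}

\begin{thebibliography}{99}

\bibitem{BarP} L. Barreira and Ya. Pesin, \emph{Lyapunov Exponents and Smooth Ergodic Theory}, Amer. Math. Soc., 2002.

\bibitem{Bonn} B. Bonnard, Contr\^olabilit\'e des syst\`emes non lin\'eaires, C. R. Acad. Sci. Paris S\'er. I 292 (1981), 535--537.

\bibitem{Bott} R. Bott, On a topological obstruction to integrability, Proc. Sympos. Pure Math. 16 (1970), 127--131.

\bibitem{BowR} R. Bowen and D. Ruelle, The ergodic theory of Axiom A flows, Invent. Math. 29 (1975), 181--202.

\bibitem{Bram} R. F. Brammer, Controllability in linear autonomous systems with positive controllers, SIAM J. Control 10 (1972), 339--353.

\bibitem{ColK} F. Colonius and W. Kliemann, \emph{The Dynamics of Control}, Birkh\"auser, 2000.

\bibitem{ColS} F. Colonius and A. J. Santana, Global controllability properties of linear control systems, arXiv:2505.01063.

\bibitem{ColSS} F. Colonius, A. J. Santana, and J. Setti, Control sets for affine systems, spectral properties, and projective spaces, SIAM J. Control Optim. 61 (2023), 647--673.

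\bibitem{ColSV} F. Colonius, A. J. Santana, and E. C. Viscovini, Chain controllability of linear control systems, arXiv:2312.14595.

\bibitem{CouP} S. C. Coutinho and J. V. Pereira, On the density of algebraic foliations without algebraic invariant sets, J. Reine Angew. Math. 594 (2006), 117--135.

\bibitem{DriM} T. D. Drivas and A. A. Mailybaev, `Life after death' in ordinary differential equations with a non-Lipschitz singularity, Nonlinearity 34 (2021), 2296--2326.

\bibitem{FisH} T. Fisher and B. Hasselblatt, \emph{Hyperbolic Flows}, European Mathematical Society, 2019.

\bibitem{GriH} P. Griffiths and J. Harris, \emph{Principles of Algebraic Geometry}, Wiley, 1978.

\bibitem{Gru} L. Gr\"une, Homogeneous state feedback stabilization of homogeneous systems, SIAM J. Control Optim. 38 (2000), 1288--1308.

\bibitem{HerM} D. P. Herzog and J. C. Mattingly, Noise-induced stabilization of planar flows I, Electron. J. Probab. 20 (2015), no. 111.

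\bibitem{HPS} M. W. Hirsch, C. C. Pugh, and M. Shub, \emph{Invariant Manifolds}, Lecture Notes in Math. 583, Springer, 1977.

\bibitem{Jur} V. Jurdjevic, \emph{Geometric Control Theory}, Cambridge University Press, 1997.

\bibitem{JurK} V. Jurdjevic and I. Kupka, Polynomial control systems, Math. Ann. 272 (1985), 361--368.

\bibitem{LeeM} E. B. Lee and L. Markus, \emph{Foundations of Optimal Control Theory}, Wiley, 1967.

\bibitem{Mat} K. Matsue, On blow-up solutions of differential equations with Poincar\'e-type compactifications, SIAM J. Appl. Dyn. Syst. 17 (2018), 2249--2288.

\bibitem{Rob} C. Robinson, \emph{Dynamical Systems: Stability, Symbolic Dynamics, and Chaos}, 2nd ed., CRC Press, 1999.

\bibitem{SOGY} T. Shinbrot, E. Ott, C. Grebogi, and J. A. Yorke, Using chaos to direct trajectories to targets, Phys. Rev. Lett. 65 (1990), 3215--3218.

\bibitem{Sig} K. Sigmund, On the space of invariant measures for hyperbolic flows, Amer. J. Math. 94 (1972), 31--37.

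\bibitem{SSY} H. J. Sussmann, E. D. Sontag, and Y. Yang, A general result on the stabilization of linear systems using bounded controls, IEEE Trans. Automat. Control 39 (1994), 2411--2425.

\end{thebibliography}

\end{document}
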